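# Remove the Smoothing Bias in the Lasso Computation via Matched Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HOSKY algorithm of Zhao and Huo applies accelerated gradient descent (AGD) to smoothed Lasso objectives, multiplying the smoothing parameter $t$ by $1-h$ between runs. Its $O([\log(1/\epsilon)]^2)$ bound requires $t$ to stay above a fixed floor. We ask how the momentum $m$ of AGD should be related to the shrinkage factor $1-h$. Suppose that one takes a single AGD step for each $t$ and never resets the velocity. We prove that, for almost every Lasso problem, the iterates converge to
$$\widehat\beta+h(1-h-m)\,(w+O(h))+O(e^{-c/h}),$$
where $\widehat\beta$ is the Lasso solution and $w$ is an explicit vector. Thus $m=1-h$ cancels the smoothing bias to every order, and reaches precision $\epsilon\to0$ in $O([\log(1/\epsilon)]^2)$ gradient evaluations with no floor. The original algorithm needs $\Omega(\epsilon^{-1/2})$ evaluations on a problem with two covariates. The same cancellation holds for the generalized Lasso, the quadratic penalty method and decentralized gradient descent. All constants depend on the problem.

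## 1 Introduction

Smoothing a penalty at scale $t$ creates a bias of order $t$ and reduces the usual step size to order $t$. Smoothing methods therefore tend to be used at low precision. Zhao and Huo [1] propose their *homotopy shrinkage yielding* (HOSKY) algorithm only as a warm-up for another Lasso solver. This paper shows that one relation between two of its parameters removes this restriction.

Section 1.1 sets up the problem, and Section 1.2 explains how work is counted. Sections 1.3 and 1.4 describe the earlier results and the new ones.

### 1.1 Problem Formulation

Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and $\lambda>0$, let $\widehat\beta$ minimize
$$F(\beta)=\tfrac1{2n}\|y-X\beta\|^2+\lambda\|\beta\|_1 .$$
Unmarked norms are Euclidean. The surrogate $F_t$ of [1] replaces each $|\beta_j|$ by $f_t(\beta_j)$, where
$$f_t(x)=a(t)\,t\,\phi(x/t),\qquad a(t)=\Big[\frac{\log(1+t)}t\Big]^2,\qquad
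\phi(v)=\begin{cases}v^2/3,&|v|\le1,\\ |v|+\frac1{3|v|}-1,&|v|>1.\end{cases}\tag{1}$$
The $k$-th outer-loop of HOSKY restarts AGD on $F_{t_k}$, where $t_k=(1-h)^kt_0$. The analysis in [1] assumes $t_k\ge\tau>0$, and its constant diverges as $\tau\to0$. Section 5 of [1] asks whether this assumption can be relaxed.

Write $Q=X^\top X/n$, let $S$ be the support of $\widehat\beta$, and put $u=X^\top(y-X\widehat\beta)/(n\lambda)$. Optimality means that $u_S=\operatorname{sign}(\widehat\beta_S)$ and $\|u\|_\infty\le1$. Consequently,
$$F(\beta)-F(\widehat\beta)=\tfrac12(\beta-\widehat\beta)^\top Q(\beta-\widehat\beta)+\lambda(\|\beta\|_1-u^\top\beta).\tag{2}$$

**Condition 1.1.** The matrix $X_S$ has full column rank, and $|u_j|\notin\{2/3,1\}$ for every $j\notin S$.

By (2), the solution is then unique. The value $2/3=\phi'(1)$ is excluded because the two formulas in (1) meet there. The condition allows $p>n$, and it holds for almost every $(X,y)$ by Lemma 3.2.

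### 1.2 Criterion to Measure Computational Efficiency

**Criterion 1.2.** Fix the problem, $t_0$ and the initial point. We count the gradient evaluations needed for $F(\beta)-F(\widehat\beta)\le\epsilon$ as $\epsilon\to0$. Constants may depend on the fixed quantities, but not on $\epsilon$ or on the smallest $t$ used.

One evaluation costs $O(np)$ operations, or $O(p^2)$ if $Q$ is stored.

### 1.3 Literature Review

Nesterov's smoothing with fixed $t$ needs $O(1/\epsilon)$ evaluations [2]. Tran-Dinh [3] obtains this order while decreasing $t$ at every step. Xu, Yan, Lin and Yang [4] decrease $t$ geometrically between runs of AGD. Under quadratic growth, which the Lasso satisfies, their bound is $\widetilde O(\epsilon^{-1/2})$, where the tilde hides logarithms. The homotopy of Bubeck, Cohen, Lee and Li [5] is polylogarithmic in $1/\epsilon$, but it uses matrix preconditioners and excludes the $\ell_1$ norm.

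The closest work is that of Bach [6]. Under a nondegeneracy condition, he combines $j+1$ surrogate minimizers by Richardson extrapolation and reduces the bias to $O(t^{j+1})$. His stated complexity is $O(\epsilon^{-(j+2)/(2j+2)})$. With a linearly convergent accelerated inner solver, the same bias estimate gives $\widetilde O(\epsilon^{-1/(2j+2)})$. Each further order of cancellation requires another surrogate minimizer.

Methods that use more than the surrogate can converge linearly. Examples are soft-thresholding for the Lasso [7] and bias-corrected decentralized methods [8]. We do not claim to outperform them. Our question concerns what AGD achieves on the surrogates alone.

### 1.4 Motivation and Contribution

HOSKY has two geometric rates: the factor $1-h$ that shrinks $t$, and the momentum $m$ that shrinks the velocity. They are chosen separately in [1]. We show that, once the velocity is carried across outer-loops, the final bias is proportional to their difference, up to an exponentially small term.

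When the two rates agree, the ordinary two-term recursion of AGD therefore cancels **all orders of the bias at once**. It needs no stored surrogate minimizers, multipliers, thresholding or long steps. Table 1 compares the resulting complexity.

**Table 1.** Smoothing methods for the Lasso under Criterion 1.2.

| Method | Gradient evaluations |
|---|---|
| Fixed smoothing [2] | $O(\epsilon^{-1})$ |
| Homotopy smoothing [4] | $\widetilde O(\epsilon^{-1/2})$ |
| HOSKY without a floor (Proposition 4.1) | $\Omega(\epsilon^{-1/2})$ on an example |
| Extrapolation of fixed order $j$, from [6] | $\widetilde O(\epsilon^{-1/(2j+2)})$ |
| Matched momentum (Corollary 3.6) | $O([\log(1/\epsilon)]^2)$ |

Section 2 gives the algorithm and Section 3 its complexity. Section 4 contains examples, and Section 5 discusses limitations and related ideas. The proofs are in the appendices.

## 2 The Proposed Algorithm

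We keep the surrogates and the schedule of HOSKY. Each inner-loop is shortened to one step, and the velocity is retained.

### 2.1 Design of the Loop

Put $q=1-h$, $L_0=\lambda_{\max}(Q)$ and $L_1=2\lambda/3$. Since $a\le1$ and $0\le\phi''\le2/3$, the gradient of $F_t$ is $1/\eta(t)$-Lipschitz, where
$$\eta(t)=\frac t{L_1+L_0t}.\tag{3}$$
Let $t_k=q^kt_0$ and $\eta_k=\eta(t_k)$. Starting from any $\beta^{(-1)}=\beta^{(0)}$, iterate
$$\bar\beta^{(k)}=\beta^{(k-1)}+m\big(\beta^{(k-1)}-\beta^{(k-2)}\big),\qquad
\beta^{(k)}=\bar\beta^{(k)}-\eta_k\nabla F_{t_k}\big(\bar\beta^{(k)}\big).\tag{4}$$
The step sizes are summable, so one would expect the iterates to stall at a wrong point.

### 2.2 Design of the Momentum

The following calculation motivates the choice of $m$. The slopes $s_k=(\beta^{(k)}-\beta^{(k-1)})/(t_k-t_{k-1})$ satisfy
$$s_k=\frac mq\,s_{k-1}+\frac{\eta_k}{h\,t_{k-1}}\nabla F_{t_k}\big(\bar\beta^{(k)}\big).$$
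If they converge to some $s$, the gradients converge to $L_1h(q-m)s/q^2$. For $m=q$ this limit is zero, whatever $s$ is.

The slopes need not converge exactly. We will instead construct a smooth curve that satisfies (4) up to an exponentially small defect, and prove that the iterates follow it for long enough.

### 2.3 Summary of the Proposed Algorithm

> **Algorithm 1 (HOSKY with matched momentum).**
> **Input:** $X,y,\lambda$, any $t_0>0$, any $\beta^{(0)}$, and a budget $K\ge2$.
> 1. Set $h=K^{-1/2}$ and $m=1-h$.
> 2. Run (4) for $k=1,\dots,K$.
>
> **Output:** $\beta^{(K)}$.

The algorithm needs no strong convexity constant, bound on the iterates or optimal value.

## 3 Order of Complexity of the Proposed Algorithm

The analysis has three parts: regularity of the surrogates at $t=0$, a reference curve, and tracking of that curve. We state it for a general family $(F_t)_{0<t\le t_0}$. Throughout, $c$ and $C$ denote positive constants independent of $h,m,k$, which may change from line to line.

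**Condition 3.1 (Regular homotopy).**

- **(R1)** Each $F_t\ge0$ is convex with a $1/\eta(t)$-Lipschitz gradient. Here $\eta$ has the form (3), with $L_1>0$ and $L_0\ge0$.
- **(R2)** For every $\tau>0$ there is $C_\tau$ such that, for $s,t\in[\tau,t_0]$ and all $\beta$,
$$|F_s(\beta)-F_t(\beta)|\le C_\tau|s-t|(1+F_t(\beta)),\qquad \|\nabla F_s(\beta)-\nabla F_t(\beta)\|\le C_\tau|s-t|(1+\|\beta\|).$$
- **(R3)** For small $t>0$ and small $g\in\mathbb R^p$, the equation $\nabla F_t(\beta)=g$ has a unique solution $Y(t,g)$. The map $Y$ extends analytically to a neighborhood of $(0,0)$.
- **(R4)** The gradients $\nabla F_t(\beta)$ are uniformly bounded for $0<t\le t_0$ and $\|\beta-Y(0,0)\|\le1$.

We speak of the *smooth case* when the extension in (R3) is only $C^\infty$. For a general family, define
$$\widehat\beta=Y(0,0),\qquad w=L_1\,\partial_gY(0,0)\,\partial_tY(0,0).$$

**Lemma 3.2 (Regularity).** *For each $\lambda>0$, Condition 1.1 holds for Lebesgue-almost every $(X,y)$. It implies (R1)–(R4) for the surrogates (1), and $Y(0,0)$ is the Lasso solution. Moreover, $Y(0,g)$ is supported on $S$, and*
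$$w_S=\tfrac{2\lambda}3\,Q_{SS}^{-2}\big(\lambda u_S-Q_{SS^c}v_{S^c}\big),\qquad w_{S^c}=0,\tag{5}$$
*where $v_j=(\phi')^{-1}(u_j)$ for $j\notin S$.*

*Proof.* See Appendix B.1.

Fix $\gamma>0$ and $0<\rho\le\min\{1,t_0/4\}$, with $8\rho L_0\le L_1$. Take them so small that (R3) applies on a neighborhood of $\{|t|\le4\rho,\ \|g\|\le\gamma\}$. In the analytic case, require $Y$ to be holomorphic near the corresponding complex set.

For a function $g(t)$, which represents the gradient at parameter $t$, define
$$\bar z(t)=Y(t,g(t)),\qquad z(t)=\bar z(t)-\eta(t)g(t).\tag{6}$$
These curves satisfy the second equation of (4) exactly. Their defect in the first equation is
$$\sigma=\sup_{0\le t\le\rho}\big\|\bar z(qt)-z(t)-m\,[z(t)-z(t/q)]\big\|.\tag{7}$$

**Lemma 3.3 (Reference curve).** *Assume (R1) and (R3). For all small $h$ and all $m\in[0,1]$, there is a smooth $g:[0,2\rho]\to\mathbb R^p$ with $\|g\|\le Ch$, with $\|g'\|\le Ch$ on $[0,\rho]$, and with*
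$$\sigma\le Ce^{-c/h},\qquad g(0)=h(q-m)\big(L_1\partial_tY(0,0)+O(h)\big).\tag{8}$$
*In the smooth case the same holds with $\sigma\le Ch^{J+1}$, for any fixed $J\ge1$ and with constants depending on $J$.*

*Proof.* See Appendix B.2.

**Lemma 3.4 (Tracking).** *Assume (R1)–(R3), in the analytic or the smooth case. There are $c,C,\kappa,h_0>0$ with the following property. Let $h\le h_0$ and $m\in[0,1]$. Let $g$ be any $C^1$ function with $\|g\|\le\gamma/4$ on $[0,2\rho]$ and $\|g'\|\le1$ on $[0,\rho]$. Then*
$$\|\beta^{(k)}-z(0)\|\le Ct_k\qquad\text{whenever}\qquad t_k\ge C\Big(\frac{\sigma+e^{-c/h}}{h^2}\Big)^{\kappa}.$$

*Proof.* See Appendix B.3.

These lemmas determine where the algorithm ends.

**Theorem 3.5 (Main theorem).** *Assume (R1)–(R4). There are $c,C,h_0>0$ such that, for every $h\le h_0$ and $m\in[0,1-h^2]$, the iterates (4) converge and*
$$\|\beta^{(k)}-\beta_{h,m}\|\le C\big(t_k+e^{-c/h}\big)\qquad(k\ge0).\tag{9}$$
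*Here $\beta_{h,m}=Y(0,g(0))$, with $g$ from Lemma 3.3, and*
$$\beta_{h,m}=\widehat\beta+h(1-h-m)\big(w+O(h)\big).\tag{10}$$
*In particular, $\beta_{h,1-h}=\widehat\beta$ exactly.*

*Without (R4), inequality (9) still holds whenever $t_k\ge e^{-c/h}$. In the smooth case, these statements hold with $h^N$ in place of $e^{-c/h}$, for every fixed $N$.*

*Proof.* See Appendix B.4.

**Corollary 3.6.** *Consider a Lasso problem satisfying Condition 1.1.*

*(a) Algorithm 1 satisfies $\|\beta^{(K)}-\widehat\beta\|+F(\beta^{(K)})-F(\widehat\beta)\le Ce^{-c\sqrt K}$. It therefore reaches precision $\epsilon$ in $O([\log(1/\epsilon)]^2)$ gradient evaluations.*

*(b) For small $h$ and every $m\in[0,1-h^2]$,*
$$\lim_{k\to\infty}F(\beta^{(k)})-F(\widehat\beta)=\tfrac12h^2(1-h-m)^2\big(w^\top Qw+O(h)\big)+O(e^{-c/h}).$$

*Proof.* For (a), use (9), the bound $t_K\le t_0e^{-\sqrt K}$, and the local Lipschitz continuity of $F$. For (b), the point $\beta_{h,m}$ has the support and signs of $\widehat\beta$. The last term of (2) therefore vanishes there, and (9)–(10) give the claim. ∎

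Part (b) shows that the match is needed. Suppose that $w\ne0$ and $m=1-rh$ for a fixed positive $r\ne1$. The limiting error is then of exact order $h^4$. Making it at most $\epsilon$ in this regime requires $h=O(\epsilon^{1/4})$, and then merely halving $t$ takes $\Omega(\epsilon^{-1/4})$ steps.

## 4 Examples

The examples below are worked out analytically. No simulations are reported.

### 4.1 Example 1: Comparison with the Original HOSKY

Take
$$\lambda=1,\qquad Q=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad \frac{X^\top y}n=\begin{pmatrix}101\\151/3\end{pmatrix}.\tag{11}$$
Then $\widehat\beta=(100,0)$, $u=(1,1/3)$ and $w=(1/2,0)$. Table 2 follows from Section 3.

**Table 2.** Leading terms of the limit of (4) on problem (11), as $h\to0$.

| Momentum | $0$ | $1-2h$ | $1-h$ | $1-h/2$ |
|---|---|---|---|---|
| Error in $\beta_1$ | $h/2$ | $h^2/2$ | $O(e^{-c/h})$ | $-h^2/4$ |
| Error in $F$ | $h^2/8$ | $h^4/8$ | $O(e^{-c/h})$ | $h^4/32$ |

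The original HOSKY starts each outer-loop with zero velocity. It runs AGD with momentum in $[0,1]$ and step size $1/L_k$, where $L_k$ is a Lipschitz constant of $\nabla F_{t_k}$. It stops once
$$F_{t_k}(\beta)-\min F_{t_k}<\frac{\lambda p}{3B}[\log(1+t_k)]^2,\tag{12}$$
where $B$ is meant to bound the coefficients.

**Proposition 4.1.** *Run the original HOSKY on (11), with any fixed $h\in(0,1)$ and $B\ge50$. Let $\beta^{(k)}$ be the output of outer-loop $k$, and let $N_k$ be the total number of AGD steps up to that point. Then $F(\beta^{(k)})-F(\widehat\beta)\ge c/N_k^2$ for all large $k$, with $c$ depending on $h$.*

*Proof.* See Appendix B.5.

Thus the floor cannot be removed from the theorem of [1] without changing the algorithm.

### 4.2 Example 2: The Generalized Lasso and Other Surrogates

Let $\ell\ge0$ be convex and real-analytic with an $L_0$-Lipschitz gradient. Squared and logistic losses qualify. For a nonzero matrix $D$ with rows $D_j^\top$, consider
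$$F(\beta)=\ell(\beta)+\lambda\|D\beta\|_1,\qquad F_t(\beta)=\ell(\beta)+\lambda t\sum_j\phi(D_j^\top\beta/t).$$
This includes anisotropic total variation, where coordinatewise soft-thresholding is unavailable. Put $L_1=\lambda\|D\|^2$ and $Z=\{j:D_j^\top\widehat\beta=0\}$.

**Proposition 4.2.** *Suppose that $\nabla\ell(\widehat\beta)+\lambda D^\top u=0$ for some $u$ with $u_j=\operatorname{sign}(D_j^\top\widehat\beta)$ off $Z$ and $|u_j|<1$ on $Z$. Suppose also that $\nabla^2\ell(\widehat\beta)$ is positive definite on $\ker D_Z$.*

*(a) For $\phi(v)=\sqrt{1+v^2}$, Algorithm 1 needs $O([\log(1/\epsilon)]^2)$ evaluations. The same holds for Huber's function if the rows of $D_Z$ are independent.*

*(b) For $\phi(v)=\log(1+e^v)+\log(1+e^{-v})$, it needs $O(\epsilon^{-\delta})$ evaluations for every $\delta>0$.*

*Proof.* Appendix B.1 verifies Condition 3.1, in the smooth case for (b). Apply Theorem 3.5. ∎

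### 4.3 Example 3: Quadratic Penalties and Decentralized Gradient Descent

Now minimize $\ell$ subject to $D\beta=0$, using $F_t=\ell+\|D\beta\|^2/(2t)$.

**Proposition 4.3.** *Let $\widehat\beta$ be a constrained minimizer at which $\nabla^2\ell$ is positive definite on $\ker D$. Use any step size (3) for which (R1) holds. There is $c>0$ such that (4), with $h=c/\log(2/\epsilon)$ and $m=1-h$, reaches $\|\beta^{(k)}-\widehat\beta\|=O(\epsilon)$ in $O([\log(1/\epsilon)]^2)$ steps.*

*Proof.* Appendix B.1 verifies (R2) and (R3). Stop at the first $k$ with $t_k\le\epsilon$. Then $t_k\ge\epsilon/2=e^{-c/h}$, so Theorem 3.5 applies without (R4). ∎

For a network, let $\ell$ be the sum of the agents' losses, each evaluated at that agent's own copy of the parameter. Let $D^\top D=I-W$, where $0\prec W\preceq I$ is a symmetric mixing matrix whose fixed vectors are the consensus vectors. For small $t_0$, (R1) holds with $\eta(t)=t$, and (4) becomes
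$$\beta^{(k)}=W\bar\beta^{(k)}-t_k\nabla\ell\big(\bar\beta^{(k)}\big).$$
This is the distributed Nesterov iteration of Jakovetić, Xavier and Moura [9], whose schedule gives $O(\log k/k)$ on a broader class of losses. Under the assumptions above, the matched schedule has polylogarithmic complexity, with one communication per step and no gradient tracking.

## 5 Discussion

### 5.1 Scope of the Result

The constants depend on the neighborhood on which $Y$ is analytic. This neighborhood shrinks when an active coefficient approaches zero or an inactive $|u_j|$ approaches an excluded value. Corollary 3.6 is therefore not a uniform worst-case bound. It also assumes exact arithmetic.

Degenerate problems are not covered. For instance, if $p=1$ and $Q=X^\top y/n=\lambda=1$, the surrogate minimizer is asymptotic to $(t^2/3)^{1/3}$, so (R3) fails. We leave open the best rate on such problems, and whether another two-term schedule can lower the exponent $2$ on the logarithm.

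### 5.2 Other Related Ideas

For $m=1-h$, the point $\bar\beta^{(k)}$ is the secant predictor of numerical continuation. Extrapolation along a penalty path is classical [10]. A secant is exact only on affine curves, so the cancellation of all higher orders comes from iterating it with the gradient step.

Lemma 3.3 uses $O(1/h)$ successive approximations on shrinking complex domains. This device is borrowed from Neishtadt's averaging theory [11]. The energy inequality in Appendix A is of a standard kind for inertial methods.

## Appendix A. An Important Inequality

**Lemma A.1.** *Let $\Psi$ be convex with a $1$-Lipschitz gradient, and let $x^+=\bar x-\nabla\Psi(\bar x)$. For every $x$,*
$$\Psi(x^+)+\tfrac12\|x^+-x\|^2+\tfrac12\|\nabla\Psi(x^+)\|^2\le\Psi(x)+\tfrac12\|\bar x-x\|^2 .$$

*Proof.* Put $r=\nabla\Psi(\bar x)$ and $r^+=\nabla\Psi(x^+)$. The standard inequality for smooth convex functions [12, Theorem 2.1.5] gives
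$$\Psi(\bar x)\ge\Psi(x^+)+\langle r^+,\bar x-x^+\rangle+\tfrac12\|r-r^+\|^2=\Psi(x^+)+\tfrac12\|r\|^2+\tfrac12\|r^+\|^2 .$$
Combine this with $\Psi(x)\ge\Psi(\bar x)+\langle r,x-\bar x\rangle$ and the identity
$$\tfrac12\|r\|^2+\langle r,x-\bar x\rangle=\tfrac12\|x-x^+\|^2-\tfrac12\|x-\bar x\|^2.\qquad∎$$

## Appendix B. Proofs

### B.1 Proof of Lemma 3.2 and Regularity of the Examples

**Genericity.** Choose a Lasso solution of minimal support. If $X_S$ had a nonzero null vector, $F$ would be locally affine along it, and hence locally constant. Moving until a coordinate vanishes would reduce the support. So $X_S$ has full column rank.

The residual is then determined by $X_S$, $y$ and the signs on $S$. For each choice of $S$, signs and $j\notin S$, the number $u_j$ is a linear function of $X_j$ whose coefficients do not involve $X_j$. It lies in $\{\pm1,\pm2/3\}$ only on a null set. There are finitely many such choices.

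**Conditions (R1), (R2) and (R4).** All our families have the form
$$F_t(\beta)=\ell(\beta)+\lambda\sum_jf_t(D_j^\top\beta),\qquad f_t(x)=a(t)\,t\,\phi(x/t).$$
Here $D=I$ for the Lasso, and $a\equiv1$ in Examples 2 and 3. Example 3 has $\lambda=1$ and $\phi(v)=v^2/2$, for which (R2) is immediate.

In the other cases, $\phi'$ is Lipschitz, $|\phi'|\le1$ and $\phi(v)\ge\max\{0,|v|-1\}$. This gives (R1) with the stated $L_1$, and (R4). On $[\tau,t_0]$, both $f_t(x)$ and $f_t'(x)$ are Lipschitz in $t$ with constant $C_\tau(1+|x|)$. Since $|x|\le C_\tau(1+f_t(x))$, (R2) follows.

**Condition (R3).** Let $P$ be the orthogonal projector onto $\ker D_Z$. In Example 3, $Z$ contains all rows and $u$ is a Lagrange multiplier. We first find $v$ with
$$Pv=0,\qquad D_Z^\top\phi'(D_Zv)=D_Z^\top u_Z,$$
such that $\phi$ is analytic with $\phi''>0$ near each $D_j^\top v$, $j\in Z$.

- For the Lasso, take $v_S=0$ and $v_j=(\phi')^{-1}(u_j)$ off $S$. Condition 1.1 gives $|v_j|\ne1$.
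- For the two strictly convex functions in Example 2, minimize $\sum_{j\in Z}[\phi(D_j^\top v)-u_jD_j^\top v]$ over $\ker P$. This is coercive because $|u_j|<1$.
- For Huber's function, solve $D_Zv=u_Z$ in $\ker P$.
- For Example 3, solve $D^\top Dv=D^\top u$ in $\ker P$.

Substitute $\beta=\widehat\beta+P\xi+t(I-P)\xi$, which is an invertible change of variables for $t>0$. The gradient $\nabla F_t(\beta)$ becomes
$$G(t,\xi)=\nabla\ell(\beta)+\lambda a(t)\Big[\sum_{j\notin Z}D_j\,\phi'(D_j^\top\beta/t)+D_Z^\top\phi'(D_Z\xi)\Big].$$
For $x$ away from zero and small $t>0$, the function $\phi'(x/t)$ is one of
$$\operatorname{sign}(x)\Big(1-\frac{t^2}{3x^2}\Big),\qquad \frac x{\sqrt{x^2+t^2}},\qquad \operatorname{sign}(x),\qquad \tanh\frac x{2t}.$$
The first three extend analytically across $t=0$, and the last extends smoothly. All equal $\operatorname{sign}(x)$ at $t=0$. Hence $G$ extends near $(0,v)$, with $G(0,v)=0$ and
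$$\partial_\xi G(0,v)=\nabla^2\ell(\widehat\beta)P+\lambda D_Z^\top\operatorname{diag}\big(\phi''(D_Zv)\big)D_Z .$$
Suppose this matrix annihilates $\xi$. Pairing with $P\xi$ gives $P\xi=0$. Pairing with $\xi$ then gives $D_Z\xi=0$, so $\xi=0$.

The implicit function theorem now solves $G(t,\xi)=g$ near $(0,v)$. Its solution $\xi(t,g)$ gives $Y=\widehat\beta+P\xi+t(I-P)\xi$. For $t>0$, this is an isolated point of the convex set $\{\beta:\nabla F_t(\beta)=g\}$, so it is the only point. This proves (R3).

**The vector $w$.** For the Lasso, $a(t)=1-t+O(t^2)$, so
$$G_S(t,\xi)=Q_{SS}\xi_S+t\,(Q_{SS^c}\xi_{S^c}-\lambda u_S)+O(t^2).$$
In the blocks $(S,S^c)$, it follows that
$$Y(0,g)=\widehat\beta+(Q_{SS}^{-1}g_S,\,0),\qquad
\partial_tY(0,0)=\big(Q_{SS}^{-1}(\lambda u_S-Q_{SS^c}v_{S^c}),\ v_{S^c}\big).\tag{13}$$
This gives (5). ∎

### B.2 Proof of Lemma 3.3

With $\bar z,z$ as in (6), define
$$(\mathcal Tg)(t)=-\frac{[\bar z(qt)-\bar z(t)]+m\,[z(t/q)-z(t)]}{\eta(t)} .$$
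The singularity at $t=0$ is removable. The vector inside the norm in (7) equals $\eta\,(g-\mathcal Tg)$. Put $g_0=0$ and $g_{j+1}=\mathcal Tg_j$.

**The defect in the analytic case.** Write $\|f\|_s$ for the supremum of $\|f\|$ on the complex disc $|t|<s$. Let $h\le1/2$, $\omega\in\{q,1/q\}$, $s\le4\rho$ and $16\rho h\le\delta<s$. If $|t|<s-\delta$, the segment from $t$ to $\omega t$ has length at most $2h|t|\le\delta/2$. Cauchy's estimate therefore gives, for holomorphic $f$,
$$\|f(\omega t)-f(t)\|\le\frac{4h|t|}{\delta}\,\|f\|_s .$$
Both $\eta(t)$ and $t/\eta(t)$ are bounded on the disc, and $Y$ is Lipschitz in $g$. So there are constants $C_1$ and $A_1\ge8\rho$ such that, for small $h$,
$$\|\mathcal T0\|_{3\rho}\le C_1h,\qquad \|\mathcal Tg-\mathcal T\tilde g\|_{s-\delta}\le\frac{A_1h}\delta\,\|g-\tilde g\|_s$$
whenever $\|g\|_s,\|\tilde g\|_s\le\gamma$.

Take $\delta=2A_1h$ and $J=\lfloor\rho/\delta\rfloor$. If $2C_1h\le\gamma$, induction gives
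$$\|g_{j+1}-g_j\|_{3\rho-j\delta}\le C_1h\,2^{-j},\qquad \|g_{j+1}\|_{3\rho-j\delta}\le2C_1h\qquad(0\le j\le J).$$
Choose $g=g_J$, which is real on the real axis. Then $\sigma\le Ch2^{-J}\le Ce^{-c/h}$. Cauchy's estimate also gives $\|g_j'\|_\rho\le Ch$ for all $j\le J$.

**The defect in the smooth case.** Fix $J$, and use
$$\frac{f(\omega t)-f(t)}t=\int_1^\omega f'(rt)\,dr .$$
This operator maps $C^{i+1}[0,s]$ to $C^i[0,qs]$ with norm $O(h)$. Composition with $Y$ is Lipschitz on bounded sets of $C^{i+1}$ functions with values in the ball of radius $\gamma$. By induction, $g_{j+1}-g_j=O(h^{j+1})$ in $C^{J+1-j}[0,4\rho q^{j+1}]$ for $0\le j\le J$. Again take $g=g_J$.

**The value at zero.** In both cases $z'(0)=\bar z'(0)-g(0)/L_1$. Letting $t\to0$ in the definition of $\mathcal T$ gives
$$g_{j+1}(0)=\frac{L_1h(q-m)}q\,\bar z_j'(0)+\frac{hm}q\,g_j(0),\qquad \bar z_j(t)=Y(t,g_j(t)).$$
The bounds on $g_j$ and $g_j'$ give $\bar z_j'(0)=\partial_tY(0,0)+O(h)$, uniformly in $j\le J$. Since $g_0(0)=0$ and $hm/q\le2h$, summing the recursion proves (8). In particular, if $m=q$, then every $g_j(0)$ is exactly zero. ∎

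### B.3 Proof of Lemma 3.4

Let $k_0$ be the first index with $t_k\le\rho$, and let $k_1$ be the last index with $t_k\ge\rho/8$. For small $h$, we have $k_1\le C/h$ and $k_1-k_0\ge c/h$. The error will contract between these indices, and afterwards grow by at most a fixed power of $1/t_k$.

**Step 1: boundedness up to $k_1$.** Put
$$H_k=1+F_{t_k}(\beta^{(k)})+\frac{\|\beta^{(k)}-\beta^{(k-1)}\|^2}{2\eta_k}.$$
Apply Lemma A.1 to $\eta_kF_{t_k}$ with $x=\beta^{(k-1)}$. Using $m\le1$, $\eta_{k-1}/\eta_k\le1/q$ and (R2), we get $H_k\le(1+Ch)H_{k-1}$ for $k\le k_1$. Thus $H_k\le C$, and (R2) gives $F_\rho(\beta^{(k)})\le C$.

By (R3), the convex function $F_\rho$ has a unique minimizer, so its sublevel sets are bounded. The iterates are therefore bounded up to $k_1$, which proves the lemma for $k\le k_1$.

Put $e_k=\beta^{(k)}-z(t_k)$ for $k\ge k_0-1$. Fix a constant $R$ that bounds $\|e_k\|$ for $k\le k_1$.

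**Step 2: local curvature.** For $0<t\le\rho$, the map $Y(t,\cdot)$ is the gradient of the convex conjugate of $F_t$. That conjugate is $\eta(t)$-strongly convex by (R1). Hence $M=\partial_gY$ is symmetric, and
$$\eta(t)I\preceq M(t,g)\preceq CI .$$
By the inverse function theorem, $\nabla^2F_t(\beta)=M(t,\nabla F_t(\beta))^{-1}$ whenever $\|\nabla F_t(\beta)\|<\gamma$.

For $k\ge k_0$, define
$$G_k(e)=\nabla F_{t_k}(\bar z(t_k)+e),\qquad
\Psi_k(e)=\eta_k\big[F_{t_k}(\bar z(t_k)+e)-F_{t_k}(\bar z(t_k))-g(t_k)^\top e\big].$$
The function $\Psi_k$ is convex, has a $1$-Lipschitz gradient, and attains its minimum $0$ at $e=0$. Also, $\|G_k(e)-g(t_k)\|\le\|e\|/\eta_k$. Therefore
$$\nabla^2\Psi_k(e)=\eta_kM(t_k,G_k(e))^{-1}\succeq ct_kI\qquad\text{for }\|e\|\le\gamma\eta_k/2 .$$
Convexity along rays then gives a constant $c_2>0$ such that
$$\Psi_k(e)\ge c_2\,t_k\|e\|\min\{\|e\|,t_k\}\qquad\text{for all }e.\tag{14}$$

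**Step 3: consecutive functions are comparable.** We claim that there is a constant $A\ge1$ such that, for $k>k_0$,
$$\Psi_k(e)\le(1+Ah)\Psi_{k-1}(e)\tag{15}$$
in each of two cases:

- (i) $\|e\|\le ht_{k-1}^2$;
- (ii) $k\le k_1$ and $\|e\|\le R$.

Suppose first that $\|e\|\le\gamma\eta_k/2$ and that $\|G_k-G_{k-1}\|\le Cht_k$ on the segment $[0,e]$. Since $M$ is Lipschitz and $M(t_k,\cdot)\succeq ct_kI$, on this segment
$$M(t_{k-1},G_{k-1})\preceq(1+Ch)\,M(t_k,G_k).$$
Inverting and using $\eta_k\le\eta_{k-1}$ gives $\nabla^2\Psi_k\preceq(1+Ch)\nabla^2\Psi_{k-1}$ there. Integrating twice gives (15).

In case (i), both suppositions hold for small $h$, because on the segment
$$\|G_k-G_{k-1}\|\le\|g(t_k)-g(t_{k-1})\|+2\|e\|/\eta_k\le Cht_k .$$

In case (ii), we have $t_k\ge\rho/8$ and $\|\bar z(t_k)-\bar z(t_{k-1})\|\le Ch$. By (R1) and (R2), $\|G_k-G_{k-1}\|\le Ch$ on the ball of radius $R$. This settles $\|e\|\le\gamma\eta_k/2$. For the remaining $e$, integrating the gradients gives $|\Psi_k(e)-\Psi_{k-1}(e)|\le Ch$, while (14) gives $\Psi_{k-1}(e)\ge c$. So (15) holds again.

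**Step 4: the energy inequality.** For $k>k_0$, put $\bar e_k=\bar\beta^{(k)}-\bar z(t_k)$. By (4), (6) and (7),
$$e_k=\bar e_k-\nabla\Psi_k(\bar e_k),\qquad \|\bar e_k-e_{k-1}\|\le\|e_{k-1}-e_{k-2}\|+\sigma .$$
Let $E_k=\Psi_k(e_k)+\frac12\|e_k-e_{k-1}\|^2$. Apply Lemma A.1 with $x=e_{k-1}$, and use $(r+\sigma)^2\le(1+h)r^2+2\sigma^2/h$. Whenever (15) holds at $e_{k-1}$, we obtain
$$E_k+\tfrac12\|\nabla\Psi_k(e_k)\|^2\le(1+Ah)E_{k-1}+\sigma^2/h.\tag{16}$$

**Step 5: contraction for $k_0<k\le k_1$.** Here case (ii) applies. Convexity gives $\|e_k\|\,\|\nabla\Psi_k(e_k)\|\ge\Psi_k(e_k)$. Together with (14) and $\|e_k\|\le R$, this yields a constant $b>0$ with
$$\tfrac12\|\nabla\Psi_k(e_k)\|^2\ge2b\|e_k\|^2 .$$
For $V_k=E_k+b\|e_k\|^2$, inequality (16) therefore implies
$$V_k+b\big(\|e_k\|^2+\|e_{k-1}\|^2\big)\le(1+Ah)V_{k-1}+\sigma^2/h .$$
Also, $V_k\le(\frac32+b)(\|e_k\|^2+\|e_{k-1}\|^2)$. So for small $h$,
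$$V_k\le(1-c)V_{k-1}+\sigma^2/h .$$
We have $V_{k_0}\le C$ and $k_1-k_0\ge c/h$. Hence $E_{k_1}\le C\Delta^2/h$, where $\Delta=\sigma+e^{-c/h}$ with a suitable $c$.

**Step 6: propagation beyond $k_1$.** Choose a constant $C_2$ with $E_{k_1}+\sigma^2/h^2\le C_2\Delta^2/h^2$. We prove by induction that
$$E_k+\frac{\sigma^2}{h^2}\le\frac{C_2\Delta^2}{h^2\,t_k^{A}}\qquad\text{and}\qquad\|e_k\|\le ht_k^2\tag{17}$$
for all $k\ge k_1$ satisfying $t_k^{A+5}\ge C_2\Delta^2/(c_2h^4)$.

In this range the first inequality implies the second. Indeed, $\|e_k\|>ht_k^2$ and (14) would give $E_k>c_2h^2t_k^5$, a contradiction.

The first inequality holds at $k_1$, since $t_{k_1}\le1$. If (17) holds at $k-1$, then case (i) applies. By (16) and $A\ge1$,
$$E_k+\frac{\sigma^2}{h^2}\le(1+Ah)\Big(E_{k-1}+\frac{\sigma^2}{h^2}\Big).$$
Since $1+Ah\le q^{-A}$, the induction is complete.

Finally, $z$ is Lipschitz on $[0,\rho]$, so (17) gives $\|\beta^{(k)}-z(0)\|\le Ct_k$. The lemma holds with $\kappa=2/(A+5)$. ∎

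### B.4 Proof of Theorem 3.5

Take $g$ from Lemma 3.3. For small $h$, it satisfies the hypotheses of Lemma 3.4. We have $z(0)=Y(0,g(0))=\beta_{h,m}$, and (10) follows from (8) by Taylor's formula.

With a sufficiently small $c$, put $\theta=e^{-c/h}$. Lemma 3.4 gives
$$\|\beta^{(k)}-\beta_{h,m}\|\le Ct_k\qquad\text{whenever }t_k\ge\theta .$$
In the smooth case, $\kappa$ does not depend on $J$. Taking $J$ large gives the same statement with $\theta=h^{N+3}$. This proves the assertions that do not use (R4).

Now assume (R4). Let $k_2$ be the last index with $t_k\ge\theta$, and put $d_k=\beta^{(k)}-\beta^{(k-1)}$. Then
$$\|d_{k_2}\|+\|\beta^{(k_2)}-\beta_{h,m}\|\le C\theta .$$
As long as the points $\bar\beta^{(j)}$, $k_2<j\le k$, lie within distance $1$ of $\widehat\beta$, we have $\|d_j\|\le m\|d_{j-1}\|+Ct_j$. Summing gives
$$\sum_{j=k_2+1}^k\|d_j\|\le\frac{\|d_{k_2}\|+C\theta/h}{1-m}\le\frac{C\theta}{h^3}.$$
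Since $\|\beta_{h,m}-\widehat\beta\|\le Ch$, the point $\bar\beta^{(k+1)}$ also lies in that ball when $h$ is small. By induction, the bound holds for all $k$.

Thus the iterates converge, and they move by at most $C\theta/h^3$ after $k_2$. This proves (9), after decreasing $c$ in the analytic case. ∎

### B.5 Proof of Proposition 4.1

In this proof, constants may depend on $h$.

By (13), the minimizer of $F_t$ is $(100+\frac34t,\ \frac12t)+O(t^2)$. The function $F_t$ is $\frac12$-strongly convex. So (12) places $\beta^{(k)}$ within $t_k\sqrt{8/(3B)}<0.24\,t_k$ of the minimizer of $F_{t_k}$. For all large $k$,
$$\tfrac12t_k\le\beta^{(k)}_1-100\le t_k,\qquad \tfrac14t_k\le\beta^{(k)}_2\le\tfrac34t_k.\tag{18}$$
By (2),
$$F(\beta)-F(\widehat\beta)\ge\tfrac14\|\beta-\widehat\beta\|^2+\tfrac23|\beta_2|.\tag{19}$$
Hence $F(\beta^{(k)})-F(\widehat\beta)\ge t_k/6$. It remains to prove that $N_k\ge ct_k^{-1/2}$.

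Fix $J$ with $q^J\le1/4$. By (18), $\beta_1^{(k-J)}-\beta_1^{(k)}\ge t_k$. So one of the last $J$ outer-loops moves the first coordinate by at least $t_k/J$. Let $t\in[t_k,q^{-J}t_k]$ be its parameter. Denote its iterates by $x_0,x_1,\dots$ and its extrapolated points by $\bar x_1,\bar x_2,\dots$.

The loop starts at rest, so Lemma A.1, $F_t\le F$ and (18) give
$$F_t(x_s)\le F_t(x_0)\le F(\widehat\beta)+Ct .$$
The iterates are therefore bounded, and $|F-F_t|\le Ct$ on bounded sets. By (19), $|x_{s,2}|\le Ct$ and $|x_{s,1}-100|\le C\sqrt t$. Bounds of the same orders hold for $\bar x_s$. Consequently,
$$|\partial_1F_t(\bar x_s)|=\big|\bar x_{s,1}-100+\tfrac12\bar x_{s,2}+f_t'(\bar x_{s,1})-1\big|\le|\bar x_{s,1}-100|+Ct .$$

Up to and including the first step at which $|x_{s,1}-x_{0,1}|\ge t_k/J$, the right side is at most $Ct$. The step size is at most $Ct$, because $f_t''(0)=2a(t)/(3t)$. Since the momentum is at most $1$, these steps satisfy
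$$|x_{s,1}-x_{s-1,1}|\le Cst^2,\qquad |x_{s,1}-x_{0,1}|\le Cs^2t^2 .$$
A displacement of $t_k/J$ therefore requires $s\ge ct_k^{-1/2}$. ∎
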